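\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\AN}{\mathbb{AN}}
\newcommand{\SA}{\mathbb{SA}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\head}[1]{\medskip\noindent$\blacktriangleright$ \textbf{#1.}}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{Splitting for Nonconvex Optimization without Continuity Assumptions:\\ Linear Convergence on Every Semialgebraic Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
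\maketitle

\begin{abstract}
We study linearly constrained multi-block problems in which every block may be nonconvex and nonsmooth. Yuan's IPDS-ADMM finds an $\epsilon$-critical point in $\OO(\epsilon^{-3})$ iterations when one block is convex and Lipschitz and its matrix is surjective. Known linear rates for splitting methods require an error bound, generic data, or a similar nondegeneracy property. We show that nondegeneracy is unnecessary. Our method, Bounded Penalization with eXtrapolation (BPX), uses the same gradient and proximal oracles as IPDS-ADMM. It samples a randomly anchored penalty path on a fixed window of penalties and extrapolates the samples. For every semialgebraic instance that is bounded below and comes with a feasible point, BPX almost surely returns a certified $\epsilon$-critical point after $\OO(\log(1/\epsilon))$ proximal sweeps. For subanalytic instances, a linear extrapolation rule with data-independent weights needs $\OO(\log^2(1/\epsilon))$ sweeps. The nonsmooth terms need not be convex or continuous, the matrices are arbitrary, and the Kurdyka--\L ojasiewicz exponent is unrestricted. Neither a minimizer nor a multiplier has to exist. As with Kurdyka--\L ojasiewicz rates, the constants depend on the instance.
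\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:main}
\min_{x=(x_1,\dots,x_n)\in\R^d}\ F(x)\triangleq\sum_{i=1}^n[f_i(x_i)+h_i(x_i)]\quad\text{s.t.}\quad Ax\triangleq\sum_{i=1}^nA_ix_i=b.
\end{equation}
Each $f_i$ is smooth. Each $h_i$ is lower semicontinuous, may take the value $+\infty$, and is accessed through its proximal map. Sparsity, rank and orthogonality constraints all fit this form. Following Yuan \cite{Yuan}, we call $(x,z)$ an \emph{$\epsilon$-critical point} if
\[
\Crit(x,z)\triangleq\|Ax-b\|+\sum_{i=1}^n\dist\big(0,\nabla f_i(x_i)+\partial h_i(x_i)+A_i^{\mathsf T}z\big)\le\epsilon,
\]
and a \emph{KKT pair} if $\Crit(x,z)=0$.

\head{Nonconvex ADMM} The classical analyses need a smooth last block \cite{LiPong,BotNguyen}. Yuan \cite{Yuan} allowed a convex Lipschitz $h_n$, with $A_n$ surjective, by increasing the penalty like $t^p$ and decreasing a smoothing parameter like $t^{-p}$. After $T$ iterations the error bound is $\OO(T^{(p-1)/2}+T^{-p})$. This gives the complexity $\OO(\epsilon^{-3})$, as for variable smoothing \cite{BohmWright}. Recent work obtains $\OO(\epsilon^{-2})$ under normal compatibility \cite{Si} or graph subtransversality \cite{Lin}. Whole-sequence convergence of variable smoothing methods is studied in \cite{Tao}.

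\head{Rates on Semialgebraic Problems} All the motivating applications in \cite{Yuan} are semialgebraic, so it is natural to ask how fast splitting can be on such problems. The usual answer depends on the Kurdyka--\L ojasiewicz (KL) exponent $\theta$: the rate is linear for $\theta\le1/2$ and polynomial otherwise \cite{AttouchBolte,BotNguyen,Lin}. Generic semialgebraic problems are nondegenerate \cite{DIL}, but this says nothing about a given structured instance. Nearly linear local rates are known for smooth functions with fourth-order growth \cite{DDJ}, and for a class of nonsmooth functions with quadratic growth \cite{DavisJiang}.

\head{Extrapolation} Extrapolating a nondegenerate penalty path goes back to Fiacco and McCormick \cite{FM}. Bach \cite{Bach} applied Richardson extrapolation to convex smoothing and obtained better polynomial rates. Fractional power series are used to finish homotopy paths at singular solutions of analytic equations \cite{MSW}, and random anchors come from probability-one homotopy methods \cite{CMY}. We borrow these ideas. Our task is to make them work for arbitrary degenerate and discontinuous problems, using only proximal gradient steps.

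\begin{table}[h]
\centering\small
\caption{Oracle complexities. LC: Lipschitz continuous. In the last four rows the constants depend on the geometry of the instance.}
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Nonsmooth terms & Main further conditions & Complexity\\ \hline
\cite{Yuan} & $h_n$ convex, LC & $A_n$ surjective & $\OO(\epsilon^{-3})$\\
\cite{Si} & manifold; convex LC & normal compatibility & $\OO(\epsilon^{-2})$\\
\cite{Lin} & prox-regular; one LC & subtransversality & $\OO(\epsilon^{-2})$\\
\cite{Lin} & prox-regular; one LC & subtransversality, $\theta\le1/2$ & $\OO(\log(1/\epsilon))$\\
\cite{DDJ} & none & fourth-order growth, local & $\OO(\log^2(1/\epsilon))$\\ \hline
This work & any subanalytic & feasible start & $\OO(\log^2(1/\epsilon))$\\
This work & any semialgebraic & feasible start & $\OO(\log(1/\epsilon))$\\ \hline
\end{tabular}
\end{table}

\head{Existing Challenges} A finite penalty leaves a bias, while a growing penalty shrinks the stepsize. Even at a fixed penalty, descent can be sublinear at a degenerate solution. Finally, a nonconvex problem has many penalty paths, and samples from different paths cannot be combined.

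\head{Our Contributions} \textbf{(i)} We give a fully split method whose iterated steps all use penalties from one fixed window (Section \ref{sec:alg}). \textbf{(ii)} We prove the complexity $\OO(\log(1/\epsilon))$ for every semialgebraic instance and $\OO(\log^2(1/\epsilon))$ for every subanalytic instance (Theorem \ref{thm:main}). The randomness lies only in the algorithm, and the guarantee concerns the unperturbed problem. To our knowledge, no splitting method was known to achieve a rate faster than every polynomial on all of either class. \textbf{(iii)} With bounded level sets and one Lipschitz block, the iterates and the unscaled multipliers approach exact KKT pairs at the same speed (Theorem \ref{thm:kkt}). \textbf{(iv)} Convex problems need neither randomness nor a feasible start (Theorem \ref{thm:cvx}).

\head{Assumptions} Write $f=\sum_if_i$ and $h=\sum_ih_i$.

\begin{assumption}\label{a:smooth}
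The gradient $\nabla f$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a:prox}
Each $h_i$ is proper and lower semicontinuous. For all $u$ and $\rho>0$, an oracle returns a minimizer of $h_i+\frac\rho2\|\cdot-u\|^2$. Function values are available.
\end{assumption}
\begin{assumption}\label{a:low}
For some $\beta_0\ge1$ we have $\underline F\triangleq\inf_x[F(x)+\frac{\beta_0}2\|Ax-b\|^2]>-\infty$. A point $x^0\in\dom h$ with $Ax^0=b$ is given.
\end{assumption}
\begin{assumption}\label{a:tame}
One of the following holds.

\textbf{a)} Condition $\AN$: $h$ is globally subanalytic, and so is the restriction of $f$ to some open set $O\supseteq\{F\le F(x^0)+2\}$.

\textbf{b)} Condition $\SA$: $f$ and $h$ are semialgebraic.
\end{assumption}

\noindent\textbf{Remarks.} \textbf{(i)} Condition $\SA$ implies Condition $\AN$. The latter also holds if $f$ is real analytic, $h$ is semialgebraic, and $F$ has bounded sublevel sets. \textbf{(ii)} In the setting of \cite{Yuan}, $h_n$ is finite and $A_n$ is surjective. A feasible $x^0$ is then obtained from one proximal call per block and one linear solve with $A_n$.

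\head{Notations} The symbol $\partial$ denotes the limiting subdifferential, and $\Delta\triangleq F(x^0)+2-\underline F$. ``Definable'' means globally subanalytic under $\AN$ and semialgebraic under $\SA$. Unless stated otherwise, constants may depend on the instance and on the run of the algorithm, but never on $\epsilon$ or on the stage. We work in exact real arithmetic. Appendix \ref{app:prelim} lists the facts we use about definable sets.

\section{Motivating Applications}

\head{Sparse PCA} Let $\iota$ be the indicator function of $\{Y:Y^{\mathsf T}Y=I\}$. Up to constants, the model tested in \cite{Yuan} minimizes $-\frac12\|DY\|_{\mathsf F}^2+\iota(Y)+\lambda\|V\|_1$ subject to $V=Y$, with $\lambda>0$. A sparse solution can have more zero entries than the manifold has dimensions, so degeneracy is part of the model. Theorems \ref{thm:main} and \ref{thm:kkt} apply for every $D$ and $\lambda$.

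\head{Robust Sparse and Low-Rank Regression} These problems minimize $\iota_\Omega(v)+\|y\|_1$ subject to $Gv-y=c$, where $\Omega$ is a cardinality or rank constraint. The sublevel sets can be unbounded. Theorem \ref{thm:main} applies, and it still applies if $\|y\|_1$ is replaced by the discontinuous loss $\|y\|_0$.

\head{Semidefinite Programming} Take $f(X)=\la C,X\ra$ and let $h$ be the indicator function of the semidefinite cone. Projection methods can be very slow on degenerate instances \cite{DLW}. Theorem \ref{thm:cvx} gives a linear rate whenever the primal and the dual are feasible, without strict complementarity or a Slater point.

\section{The Proposed BPX Algorithm}\label{sec:alg}

\subsection{Bounded Penalization Strategy}

Fix an anchor $a$ with $\|a-x^0\|\le1$. For $\mu\in(0,1]$ define
\[
S_\mu(x)\triangleq f(x)+\tfrac1{2\mu}\|Ax-b\|^2+\tfrac\mu2\|x-a\|^2,\qquad P_\mu\triangleq S_\mu+h,\qquad \ell_\mu\triangleq L+\|A\|^2/\mu+\mu.
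\]
Then $\nabla S_\mu$ is $\ell_\mu$-Lipschitz. For $\mu\le1/(2\beta_0)$, Assumption \ref{a:low} gives
\begin{equation}\label{eq:low}
P_\mu(x)\ge\underline F+\tfrac1{4\mu}\|Ax-b\|^2+\tfrac\mu2\|x-a\|^2.
\end{equation}
A \emph{sweep} from $x$ at parameter $\mu$ computes
\begin{equation}\label{eq:sweep}
\begin{gathered}
y\in\arg\min_u\ h(u)+\la\nabla S_\mu(x),u\ra+\tfrac\rho2\|u-x\|^2,\\
\zeta=\rho(x-y)-\nabla S_\mu(x),\qquad \xi=\zeta+\nabla S_\mu(y).
\end{gathered}
\end{equation}
It costs one proximal call per block and $\OO(1)$ gradients and products with $A$ and $A^{\mathsf T}$. A sweep is \emph{ordinary} if $\rho=2\ell_\mu$ and \emph{certifying} if $\rho=4\ell_\mu$.

\begin{definition}
A point $\bar x\in\dom h$ is \emph{$\mu$-stable} for the anchor $a$ if
\begin{equation}\label{eq:stable}
h(u)\ge h(\bar x)-\la\nabla S_\mu(\bar x),u-\bar x\ra-\ell_\mu\|u-\bar x\|^2\quad\text{for all }u.
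\end{equation}
Equivalently, an ordinary sweep from $\bar x$ may return $\bar x$.
\end{definition}

\begin{lemma}\label{lem:sweep}
(Proof in Appendix \ref{app:sweep}) \textbf{(a)} For every sweep and every $u$,
\begin{align}
h(u)&\ge h(y)+\la\zeta,u-y\ra-\tfrac\rho2\|u-y\|^2,\label{eq:h}\\
P_\mu(u)&\ge P_\mu(y)+\la\xi,u-y\ra-\tfrac{\rho+\ell_\mu}2\|u-y\|^2.\label{eq:P}
\end{align}
In particular, $\zeta_i\in\partial h_i(y_i)$ for all $i$. \textbf{(b)} An ordinary sweep satisfies
\[
P_\mu(x)-P_\mu(y)\ge\tfrac{\ell_\mu}2\|y-x\|^2\ge\tfrac1{18\ell_\mu}\|\xi\|^2.
\]
\end{lemma}

\subsection{Extrapolation Strategy}\label{sec:extra}

The algorithm runs in stages $K=2,4,8,\dots$. Given $\bar\mu\in(0,1]$, stage $K$ uses the nodes and tolerances
\[
t_j=1+j/K,\qquad\mu_j=\bar\mu e^{-t_j},\qquad\tau_j=\exp(-5K-K^2/q_j^2),\qquad j=0,\dots,K.
\]
Here $q_j$ is the denominator of $j/K$ in lowest terms, with $q_0=q_K=1$. All nodes lie in the window $I\triangleq[\bar\mu e^{-2},\bar\mu e^{-1}]$. At node $\mu_j$ the algorithm computes a nearly stable point $y^j$. From these samples it forms \emph{predictions} $(\hat x,\nu)$, where $\hat x$ estimates a stable point at a very small parameter $\nu$. We use two predictors.

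\head{Analytic Predictor of Index $N$} Put $t=2+K/(3N)$, $s=e^{-t/N}$, $s_j=e^{-t_j/N}$ and $\phi_j(w)=(w-s_j)/(1-s_jw)$. Set
\begin{equation}\label{eq:an}
c_j=(1-\phi_j(s)^2)\prod_{l\ne j}\frac{\phi_l(s)}{\phi_l(s_j)},\qquad\nu=\bar\mu e^{-t},\qquad\hat x=\frac1\nu\sum_{j=0}^Kc_j\mu_jy^j.
\end{equation}
The weights depend only on $K$ and $N$. They are the classical weights for optimal recovery of bounded analytic functions \cite{Osipenko}.

\begin{lemma}\label{lem:weights}
(Proof in Appendix \ref{app:weights}) We have $\sum_j|c_j|\le e^{4K}$. If $g$ is a vector-valued function, holomorphic near the closed unit disc, with $\|g\|\le M$ on that disc, then $\|g(s)-\sum_jc_jg(s_j)\|\le Me^{-K/N}$.
\end{lemma}

\head{Algebraic Predictor of Degree $m$} This is a version of algebraic (Hermite--Pad\'e) approximation \cite{Shafer}. Let $m$ be a power of two with $2m^4\le K$. The set $J_m=\{j:q_j\le2m^2\}$ indexes $2m^2+1$ nodes whose positions do not depend on $K$. Put
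\begin{equation}\label{eq:alg}
\tau=\exp(-K^2/(4m^4)),\qquad\nu=\bar\mu\,\tau^{1/m}.
\end{equation}
Treat each of the $d$ scalar coordinates separately, and let $u_j$ be that coordinate of $y^j$.
\begin{enumerate}
\item For $0\le D_1\le m$ and $1\le D_2\le m$, minimize $\sum_{j\in J_m}Q(\mu_j,u_j)^2$ over real polynomials $Q(\mu,u)$ of bidegree at most $(D_1,D_2)$ with unit coefficient vector. This is a singular vector computation.
\item Take the lexicographically first $(D_1,D_2)$ whose minimum is at most $\tau$, and a minimizer $Q$.
\item Order the real roots of $Q(\mu_0,\cdot)$ increasingly. If the root nearest to $u_0$ is the $r$-th, set the coordinate of $\hat x$ to the $r$-th real root of $Q(\nu,\cdot)$.
\end{enumerate}
If any of these objects does not exist, no prediction is made.

\head{Certification} A prediction may lie outside $\dom h$, so it must be converted into an approximate critical point. Perform one certifying sweep from $\hat x$ at parameter $\nu$, and set
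\begin{equation}\label{eq:score}
z=\tfrac1\nu(Ay-b),\qquad\E=\|Ay-b\|+\sqrt n\,\|\xi-\nu(y-a)\|+\max\{F(y)-F(x^0),0\}.
\end{equation}
We call $(y,z)$ the \emph{certified pair} and $\E$ its \emph{score}.

\begin{lemma}\label{lem:cert}
(Proof in Appendix \ref{app:cert}) \textbf{(a)} Every certified pair satisfies $\Crit(y,z)\le\E$. \textbf{(b)} Let $\nu\le1/(2\beta_0)$, let $\bar x$ be $\nu$-stable with $P_\nu(\bar x)\le F(x^0)+2\nu$, and put $\delta=\|\hat x-\bar x\|$. Then
\[
\|y-\bar x\|\le5\delta,\qquad\E\le C_0\big(\sqrt\nu+(\delta+\delta^2)/\nu\big),
\]
where $C_0$ depends only on $L$, $\|A\|$, $n$ and $\Delta$.
\end{lemma}

\subsection{The Main Algorithm}

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1: BPX for Problem (\ref{eq:main}).}

Choose $\bar\mu\in(0,1]$. Draw $a$ uniformly from the unit ball around $x^0$. Set $x=x^0$.

\textbf{For} $K=2,4,8,\dots$:
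\begin{itemize}
\item[\textbf{S1)}] Visit the nodes in the order $j=0,\dots,K$ if $\log_2K$ is odd, and in reverse order otherwise. At node $j$:
\begin{itemize}
\item if $P_{\mu_j}(x)>F(x^0)+2\mu_j$, reset $x\leftarrow x^0$;
\item repeat ordinary sweeps $x\leftarrow y$ at parameter $\mu_j$ until $\|\xi\|\le\tau_j$;
\item store $y^j=x$.
\end{itemize}
\item[\textbf{S2)}] Form the analytic predictions for $N=1,\dots,K$.
\item[\textbf{S3)}] Form the algebraic predictions for all powers of two $m$ with $2m^4\le K$.
\item[\textbf{S4)}] Certify each prediction, and report the pair with the smallest score.
\end{itemize}
\end{minipage}}
\end{center}

\begin{remark}
\textbf{(i)} Large penalties occur only in S4, where each is used for a single sweep. \textbf{(ii)} The work in S2 and S3 is linear in $d$, and no Hessian or Jacobian is formed. \textbf{(iii)} Step S3 is needed only for the faster rate under $\SA$. \textbf{(iv)} The reset in S1 is the safeguard of Lu and Zhang \cite{LuZhang}, with a small margin.
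\end{remark}

\subsection{Choosing the Parameter $\bar\mu$}\label{sec:free}

Our analysis needs $\bar\mu$ below a threshold that does not depend on $\epsilon$. This threshold need not be known. In \emph{parameter-free BPX}, copy $i=1,2,\dots$ of Algorithm 1 uses $\bar\mu=2^{-i}$ and a common anchor. It receives the sweeps whose numbers are odd multiples of $2^{i-1}$. We stop as soon as some copy reports $\E\le\epsilon$. By Lemma \ref{lem:cert}(a), such a report is valid whichever copy makes it.

\section{Global Convergence}\label{sec:conv}

The proof has three parts. First, a dimension count shows that for almost every anchor the relevant stable points form finitely many paths, with a Lipschitz error bound on the window $I$. Thus the degeneracy of the problem appears only as $\mu\to0$. Second, the error bound makes stage $K$ cost $\OO(K^2)$ sweeps and eventually forces all samples onto one path. Third, that path is analytic in a root of $\mu$, so it can be evaluated near $\mu=0$ from the samples.

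\begin{lemma}\label{lem:paths}
(Proof in Appendix \ref{app:paths}, Structure of the Penalty Paths) For every anchor outside a definable set of dimension less than $d$, there are $\mu_*\in(0,1/(2\beta_0)]$, an integer $N_*\ge1$, and continuous definable paths $\pi_1,\dots,\pi_B:(0,\mu_*)\to\R^d$ with the following properties.
\begin{enumerate}
\item[\textbf{(a)}] For each $\mu$, the points $\pi_k(\mu)$ are distinct and $\mu$-stable. The values $V_k(\mu)\triangleq P_\mu(\pi_k(\mu))$ are continuous. Each function $V_k-V_l$ and $V_k(\mu)-F(x^0)-2\mu$ has constant sign, possibly zero. We call $\pi_k$ \emph{admissible} if $V_k(\mu)\le F(x^0)+2\mu$.
\item[\textbf{(b)}] For each compact interval $I\subset(0,\mu_*)$ there are $\eta,\gamma>0$ as follows. If an ordinary sweep at $\mu\in I$ gives $F(y)\le F(x^0)+2$ and $\|\xi\|\le\eta$, then for some $k$,
\begin{equation}\label{eq:eb}
\|y-\pi_k(\mu)\|\le\gamma\|\xi\|,\qquad|P_\mu(y)-V_k(\mu)|\le\gamma\|\xi\|^2.
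\end{equation}
\item[\textbf{(c)}] If $\pi_k$ is admissible, then $\mu\pi_k(\mu)=G_k(\mu^{1/N_*})$, where $G_k$ is holomorphic on $\{|w|<\mu_*^{1/N_*}\}$.
\item[\textbf{(d)}] Under $\SA$, each scalar coordinate $u(\mu)$ of each path satisfies $Q_*(\mu,u(\mu))=0$ for an irreducible $Q_*\in\R[\mu,u]$ of positive degree in $u$. The leading coefficient and the discriminant of $Q_*$ with respect to $u$ have no zero in $(0,\mu_*)$.
\end{enumerate}
\end{lemma}

From now on we fix such an anchor and take $\bar\mu<\mu_*$.

\begin{lemma}\label{lem:cost}
(Proof in Appendix \ref{app:cost}, Cost of Sampling) Stages $2,4,\dots,K$ together use $\OO(K^2)$ sweeps.
\end{lemma}

\begin{lemma}\label{lem:lock}
(Proof in Appendix \ref{app:lock}, Selection of One Path) There is an admissible path $\pi$ such that, for all large $K$ and all $j$, we have $\|y^j-\pi(\mu_j)\|\le\gamma\tau_j$.
\end{lemma}

The path $\pi$ need not consist of local minimizers, so no saddle avoidance argument is required.

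\subsection{Analysis for Condition $\AN$}

\begin{lemma}\label{lem:an}
(Proof in Appendix \ref{app:an}) There is $C$ such that, for all large $K$ and all multiples $N$ of $N_*$, the analytic prediction satisfies
\[
\|\hat x-\pi(\nu)\|\le C\nu^2,\qquad\text{where }\nu=\bar\mu e^{-2}\exp(-K/(3N)).
\]
\end{lemma}

\subsection{Analysis for Condition $\SA$}

\begin{lemma}\label{lem:sa}
(Proof in Appendix \ref{app:sa}) Fix a sufficiently large power of two $m$. For all large $K$, the algebraic prediction of degree $m$ exists and satisfies
\[
\|\hat x-\pi(\nu)\|\le\sqrt d\,\nu^2,\qquad\text{where }\nu=\bar\mu\exp(-K^2/(4m^5)).
\]
\end{lemma}

We call the predictions covered by Lemmas \ref{lem:an} and \ref{lem:sa} \emph{accurate}.

\subsection{Iteration Complexity}

\begin{theorem}\label{thm:main}
(Proof in Appendix \ref{app:main}) Let Assumptions \ref{a:smooth}--\ref{a:tame} hold. With probability one there is $\mu_*>0$ such that the following holds for BPX with any $\bar\mu<\mu_*$, and for parameter-free BPX. There is $C<\infty$ such that, for every $\epsilon\in(0,1/2)$, a pair $(y,z)$ with score at most $\epsilon$, and hence with
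\[
\Crit(y,z)\le\epsilon,\qquad F(y)\le F(x^0)+\epsilon,
\]
is reported within
\begin{enumerate}
\item[\textbf{(a)}] $C\log^2(1/\epsilon)$ sweeps under Condition $\AN$;
\item[\textbf{(b)}] $C\log(1/\epsilon)$ sweeps under Condition $\SA$.
\end{enumerate}
\end{theorem}

\begin{remark}
\textbf{(i)} If $h=0$, $A=0$ and $b=0$, sweeps are gradient steps. Hence gradient steps and fixed linear combinations give $\|\nabla f\|\le Ce^{-c\sqrt T}$ after $T$ steps on every $L$-smooth analytic function with bounded sublevel sets, whatever its \L ojasiewicz exponent.
\textbf{(ii)} The constant $C$ depends on the instance, the anchor, and the tie-breaking of the proximal oracle. It can be very large, since $N_*$ and the degree of $\pi$ can be exponential in $d$. Some such dependence is unavoidable: dimension-free polynomial lower bounds hold when the instance may vary with $\epsilon$ \cite{Carmon}.
\textbf{(iii)} Under the assumptions of \cite{Yuan}, alternating BPX sweeps with IPDS-ADMM iterations keeps both Theorem \ref{thm:main} and the worst-case bound $\OO(\epsilon^{-3})$, at a factor of two in cost.
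\end{remark}

\subsection{On the Convergence of the Iterates and the Multipliers}

The analysis in \cite{Yuan} bounds the multipliers only after division by the square root of the penalty. For BPX, Lipschitz continuity of one block gives convergence of the multipliers themselves.

\begin{theorem}\label{thm:kkt}
(Proof in Appendix \ref{app:kkt}) Consider BPX with $\bar\mu<\mu_*$ as in Theorem \ref{thm:main}. Suppose that $\{x:F(x)\le F(x^0)+2,\ \|Ax-b\|\le1\}$ is bounded, $A_n$ is surjective, $h_n$ is finite and locally Lipschitz, and each $\partial h_i$ has a closed graph.
\begin{enumerate}
\item[\textbf{(a)}] There is a KKT pair $(x^*,z^*)$ with $F(x^*)\le F(x^0)$ such that the certified pairs of accurate predictions satisfy $\|y-x^*\|+\|z-z^*\|\le C\nu^{1/N_*}$.
\item[\textbf{(b)}] At stage $K$, let $N$ be the largest factorial not exceeding $\log_2K$. The whole sequence of corresponding certified pairs converges to $(x^*,z^*)$, with error $\OO(e^{-cK/\log K})$ for some $c>0$.
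\item[\textbf{(c)}] The reported pairs come within distance $\epsilon$ of the set of KKT pairs after $\OO(\log^2(1/\epsilon))$ sweeps under $\AN$, and after $\OO(\log(1/\epsilon))$ sweeps under $\SA$.
\end{enumerate}
\end{theorem}

The graph of $\partial h_i$ is closed for continuous functions, indicator functions of closed sets, and $\|\cdot\|_0$.

\begin{theorem}\label{thm:cvx}
(Proof in Appendix \ref{app:cvx}) Let Assumptions \ref{a:smooth}, \ref{a:prox} and \ref{a:tame} hold, with $O=\R^d$. Suppose that $F$ is convex, $\underline F>-\infty$, and some point of $\dom h$ is feasible. Run BPX from any $x^0\in\dom h$ with any anchor $a\in\R^d$, omitting the reset and the last term of the score. Then the conclusions of Theorem \ref{thm:main} on $\Crit$ hold deterministically. If a KKT pair exists, the convergence estimates of Theorem \ref{thm:kkt}(a,b) hold, and the limit is the KKT pair nearest to $(a,0)$.
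\end{theorem}

\section{A Worked Example}

Minimize $-u$ over $\{(u,v):v\ge u^2\}$ subject to $v=0$. The only feasible point is the origin, and it has no multiplier. With $a=0$, the minimizer of $P_\mu$ satisfies
\[
v=u^2,\qquad2(1+\mu^2)u^3+\mu^2u-\mu=0.
\]
Thus $u\sim(\mu/2)^{1/3}$, the infeasibility has order $\mu^{2/3}$, and $z=v/\mu$ diverges. Following this path to accuracy $\epsilon$ requires a penalty of order $\epsilon^{-3/2}$. However, the path is algebraic, and it is analytic in $\mu^{1/3}$. By Theorem \ref{thm:cvx}, BPX reaches accuracy $\epsilon$ in $\OO(\log(1/\epsilon))$ sweeps while iterating only at bounded penalties.

\section{Conclusions}

On semialgebraic and subanalytic problems, neither the bias of a finite penalty nor a degenerate solution forces a splitting method to converge at a polynomial rate. A random anchor makes the penalized problems nondegenerate, and extrapolation removes both the anchor and the bias. The resulting rates are linear and nearly linear, without any continuity assumption on the nonsmooth terms. These are oracle complexity results, and we report no experiments. The extrapolation weights can be large, so an implementation would need extended precision. Bounding $\mu_*$ and $N_*$ for particular models remains open.

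\appendix
\bigskip\noindent{\Large\bf Appendix}\medskip

\noindent Appendix \ref{app:prelim} states the results we quote. Appendices \ref{app:B} and \ref{app:C} prove the statements of Sections \ref{sec:alg} and \ref{sec:conv}.

\section{Technical Preliminaries}\label{app:prelim}

The semialgebraic sets and the globally subanalytic sets each form an o-minimal structure. The second is generated by the first together with the restrictions of analytic functions to compact cubes. A function is definable if its graph over its domain is definable. We use the following standard facts \cite{vdD86,vdD98,vdDM}.

\begin{enumerate}
\item[\textbf{(F1)}] Sets given by first-order formulas in definable data are definable. This includes the graphs of gradients and limiting subdifferentials. A definable real function on $(0,r)$ is continuous and has constant sign on some $(0,r')$.
\item[\textbf{(F2)}] Definable injections preserve dimension. If $Z\subset\R\times\R^d$ is definable and $\dim Z\le d$, then the set of $a$ for which $\{\mu:(\mu,a)\in Z\}$ is infinite is definable of dimension less than $d$. In particular, it is Lebesgue null.
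\item[\textbf{(F3)}] Let $W\subset\R^p\times\R^d$ be definable with $\dim W\le p$. Then $\R^p$ is the disjoint union of a definable set of dimension less than $p$ and finitely many open cells $U$. Over each $U$, the set $W$ is a finite disjoint union of graphs of definable $C^1$ maps $U\to\R^d$. This follows from $C^1$ cell decomposition, since a cell of dimension $p$ over an open cell of $\R^p$ is a graph.
\item[\textbf{(F4)}] (Puiseux expansion) If $g:(0,r)\to\R^d$ is bounded and globally subanalytic, then $g(\mu)=G(\mu^{1/N})$ for small $\mu$, with $N$ a positive integer and $G$ holomorphic near $0$. The graph of a semialgebraic function $(0,r)\to\R$ lies in the zero set of a nonzero polynomial.
\item[\textbf{(F5)}] (\L ojasiewicz inequality) Let $R\ge0$ be continuous and globally subanalytic on a compact set, with nonempty zero set $Z$. Then $\dist(\cdot,Z)\le CR^\theta$ on that set for some $C,\theta>0$.
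\end{enumerate}

\section{Proofs for Section \ref{sec:alg}}\label{app:B}

\subsection{Proof of Lemma \ref{lem:sweep}}\label{app:sweep}

\textbf{Part (a).} Compare $u$ with the minimizer $y$ in (\ref{eq:sweep}), and use
\[
\|u-x\|^2-\|y-x\|^2=\|u-y\|^2+2\la u-y,y-x\ra.
\]
This gives (\ref{eq:h}). Varying one block at a time shows that $\zeta_i$ is a proximal, and hence a limiting, subgradient of $h_i$ at $y_i$. Adding $S_\mu(u)\ge S_\mu(y)+\la\nabla S_\mu(y),u-y\ra-\frac{\ell_\mu}2\|u-y\|^2$ to (\ref{eq:h}) gives (\ref{eq:P}).

\textbf{Part (b).} Inequality (\ref{eq:h}) with $u=x$ and $\rho=2\ell_\mu$ reads
\[
h(y)+\la\nabla S_\mu(x),y-x\ra\le h(x)-\ell_\mu\|y-x\|^2.
\]
Together with $S_\mu(y)\le S_\mu(x)+\la\nabla S_\mu(x),y-x\ra+\frac{\ell_\mu}2\|y-x\|^2$, this gives the first inequality. The second follows from
\begin{equation}\label{eq:xi}
\|\xi\|\le(\rho+\ell_\mu)\|y-x\|,
\end{equation}
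which holds for every sweep. \qed

\subsection{Proof of Lemma \ref{lem:weights}}\label{app:weights}

Since $t>2\ge t_j\ge1$, we have $0<s<s_j$ and
\[
|\phi_j(s)|=\frac{s_j-s}{1-s_js}\le s_j\le e^{-1/N}.
\]
Convexity gives $\sinh(2/N)\le\sinh(2)/N\le4/N$. Hence, for $l\ne j$,
\[
|\phi_l(s_j)|=\frac{\sinh(|t_j-t_l|/(2N))}{\sinh((t_j+t_l)/(2N))}\ge\frac{|j-l|}{8K}.
\]
Therefore
\[
\sum_j|c_j|\le\sum_{j=0}^K\frac{(8K)^K}{j!\,(K-j)!}=\frac{(16K)^K}{K!}\le(16e)^K\le e^{4K}.
\]
Let $\Phi=\prod_j\phi_j$. We have $\phi_j'(s_j)=1/(1-s_j^2)$ and $1-\phi_j(s)^2=(1-s^2)(1-s_j^2)/(1-ss_j)^2$. Summing the residues at $s,s_0,\dots,s_K$ gives
\[
g(s)-\sum_jc_jg(s_j)=\frac{\Phi(s)}{2\pi i}\oint_{|w|=1}\frac{(1-s^2)\,g(w)}{\Phi(w)(w-s)(1-sw)}\,dw.
\]
On the unit circle $|\Phi|=1$, and $(1-s^2)/|(w-s)(1-sw)|$ is the Poisson kernel, whose mean is one. The right side therefore has norm at most $M|\Phi(s)|\le Me^{-K/N}$. \qed

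\subsection{Proof of Lemma \ref{lem:cert}}\label{app:cert}

\textbf{Part (a).} We have $\zeta+\nabla f(y)+A^{\mathsf T}z=\xi-\nu(y-a)$ and $\zeta_i\in\partial h_i(y_i)$. Apply the Cauchy--Schwarz inequality over the $n$ blocks.

\textbf{Part (b).} Write $\ell=\ell_\nu$. Add (\ref{eq:h}) at $u=\bar x$, with $\rho=4\ell$, to (\ref{eq:stable}) at $u=y$. This gives
\[
\la\zeta+\nabla S_\nu(\bar x),\bar x-y\ra\le3\ell\|\bar x-y\|^2.
\]
On the other hand,
\[
\zeta+\nabla S_\nu(\bar x)=4\ell(\bar x-y)+\big[4\ell(\hat x-\bar x)+\nabla S_\nu(\bar x)-\nabla S_\nu(\hat x)\big],
\]
and the bracket has norm at most $5\ell\delta$. Thus $\|y-\bar x\|\le5\delta$. It follows that $\|y-\hat x\|\le6\delta$, and (\ref{eq:xi}) gives $\|\xi\|\le30\ell\delta$.

By (\ref{eq:low}), we have $\|A\bar x-b\|\le2\sqrt{\Delta\nu}$ and $\nu\|\bar x-a\|\le\sqrt{2\Delta\nu}$. Hence
\[
\|Ay-b\|\le2\sqrt{\Delta\nu}+5\|A\|\delta,\qquad\|\xi-\nu(y-a)\|\le30\ell\delta+\sqrt{2\Delta\nu}+5\delta.
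\]
Finally, (\ref{eq:P}) at $u=\bar x$ gives
\[
F(y)\le P_\nu(y)\le P_\nu(\bar x)+150\ell\delta^2+\tfrac{125}2\ell\delta^2\le F(x^0)+2\nu+213\ell\delta^2.
\]
The claim follows because $\ell\le(L+\|A\|^2+1)/\nu$. \qed

\section{Proofs for Section \ref{sec:conv}}\label{app:C}

\subsection{Proof of Lemma \ref{lem:paths}}\label{app:paths}

The dimension count below follows the approach of \cite{DIL}, with $\mu$ as an extra parameter. Write $S_{\mu,a}$ to show the anchor, and let
\[
W=\{(\mu,a,y):0<\mu<1,\ a\in\R^d,\ F(y)\le F(x^0)+2,\ y\text{ is }\mu\text{-stable for }a\}.
\]
This description involves $f$ and $\nabla f$ only at points $y$ of the sublevel set. Hence $W$ is definable by Assumption \ref{a:tame} and (F1).

We claim that the map $(\mu,a,y)\mapsto(\mu,3\ell_\mu y-\nabla S_{\mu,a}(y))$ is injective on $W$. Suppose that $(\mu,a,y)$ and $(\mu,a',y')$ have the same image. Put $\zeta=-\nabla S_{\mu,a}(y)$ and $\zeta'=-\nabla S_{\mu,a'}(y')$, so that $\zeta-\zeta'=-3\ell_\mu(y-y')$. Adding the two inequalities (\ref{eq:stable}) gives
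\[
\la\zeta-\zeta',y-y'\ra\ge-2\ell_\mu\|y-y'\|^2.
\]
Thus $y=y'$ and $\zeta=\zeta'$. Then $\mu(a-a')=\zeta-\zeta'=0$, which proves the claim. By (F2), $\dim W\le d+1$.

Apply (F3) with $p=d+1$, and let $Z$ be the exceptional set. By (F2), for $a$ outside a definable set of dimension less than $d$, only finitely many $\mu$ satisfy $(\mu,a)\in Z$. Fix such an $a$. For small $\mu_*\le1/(2\beta_0)$, the segment $(0,\mu_*)\times\{a\}$ avoids $Z$. Being connected, it lies in a single open cell $U$. Let $Y_1,\dots,Y_B$ be the $C^1$ maps whose graphs form $W$ over $U$, and put $\pi_k(\mu)=Y_k(\mu,a)$. Below we decrease $\mu_*$ finitely many times.

\textbf{Part (a).} The graphs are disjoint and lie in $W$. The remaining statements follow from (F1).

\textbf{Part (b).} Choose $r>0$ such that $I\times\{a':\|a'-a\|\le r\}\subset U$. The maps $Y_k$ have a common Lipschitz constant $\Lambda$ on this compact convex set. Put $\eta=r\min I$.

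Given a sweep as in the statement, let $a'=a+\xi/\mu$. Then $\|a'-a\|\le r$ and
\[
-\nabla S_{\mu,a'}(y)=-\nabla S_{\mu,a}(y)+\xi=\zeta.
\]
So (\ref{eq:h}) says exactly that $y$ is $\mu$-stable for $a'$. Hence $y=Y_k(\mu,a')$ for some $k$, and
\[
\|y-\pi_k(\mu)\|\le\Lambda\|\xi\|/\min I.
\]
Inequality (\ref{eq:P}) holds at $y$. It also holds at the stable point $\pi_k(\mu)$, with zero in place of $\xi$. Using both gives
\[
|P_\mu(y)-V_k(\mu)|\le\|\xi\|\,\|y-\pi_k(\mu)\|+\tfrac32\ell_\mu\|y-\pi_k(\mu)\|^2.
\]
Since $\ell_\mu$ is bounded on $I$, (\ref{eq:eb}) follows.

\textbf{Part (c).} On an admissible path, (\ref{eq:low}) gives $\mu\|\pi_k(\mu)-a\|\le\sqrt{2\Delta\mu}$. So $\mu\pi_k(\mu)$ is bounded. Apply (F4), and let $N_*$ be a common multiple of the resulting indices.

\textbf{Part (d).} By (F4), a nonzero polynomial vanishes on the graph of $u$. By (F1), one of its irreducible factors $Q_*$ vanishes on the graph for all small $\mu$. This factor must involve $u$. By Gauss's lemma it is irreducible, and hence separable, over $\R(\mu)$. Its leading coefficient and discriminant are therefore nonzero polynomials in $\mu$. Take $\mu_*$ below all their positive zeros. \qed

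\subsection{Proof of Lemma \ref{lem:cost}}\label{app:cost}

We have $P_\mu(x^0)\le F(x^0)+\mu/2$. By the reset rule, Lemma \ref{lem:sweep}(b) and (\ref{eq:low}), the starting point and all outputs of the sweeps at a node $\mu$ satisfy
\begin{equation}\label{eq:inv}
\underline F\le P_\mu\le F(x^0)+2\mu.
\end{equation}
Since $F\le P_\mu$, Lemma \ref{lem:paths}(b) applies to every ordinary sweep with $\|\xi\|\le\eta$.

Put $c=\min_{\mu\in I}1/(18\ell_\mu)$ and consider one visit to a node $\mu$. Each sweep decreases $P_\mu$ by at least $c\|\xi\|^2$. So at most $\Delta/(c\eta^2)$ sweeps have $\|\xi\|>\eta$.

Now fix $\theta\le\eta$, and consider the sweeps with $\theta/2<\|\xi\|\le\theta$. By (\ref{eq:eb}), their output values lie in $B$ intervals of length $2\gamma\theta^2$. Any two of these values differ by at least $c\theta^2/4$, because the later sweep alone decreases $P_\mu$ by that much. Hence there are at most $B(1+8\gamma/c)$ such sweeps.

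Taking $\theta=\eta,\eta/2,\eta/4,\dots$ shows that node $j$ costs $\OO(1+\log(1/\tau_j))$ sweeps, uniformly in $j$ and $K$. For $i\ge1$, at most $2^{i-1}$ nodes have $q_j=2^i$. Thus $\sum_jq_j^{-2}\le5/2$, and
\[
\sum_{j=0}^K\log(1/\tau_j)\le5K(K+1)+\tfrac52K^2\le10K^2.
\]
Step S4 adds $\OO(K)$ sweeps. Summing over the doubling stages proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:lock}}\label{app:lock}

Here $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly within a stage. On the compact interval $I$, the paths are bounded and uniformly separated. Each difference $V_k-V_l$ is either identically zero on $I$, or has one sign and is bounded away from zero.

For large $K$, (\ref{eq:eb}) assigns to each stored point $y^j$ a unique label $k$ such that
\[
\|y^j-\pi_k(\mu_j)\|\le\gamma\tau_j,\qquad|P_{\mu_j}(y^j)-V_k(\mu_j)|\le\gamma\tau_j^2.
\]
We show that the label is eventually constant.

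Consider two consecutive visits, with nodes $\mu,\mu'$, stored points $y,y'$ and labels $k,k'$. Because the direction of travel alternates, $|\mu-\mu'|=o(1)$ even between stages. The points $y$ are bounded, and $P_{\mu'}-P_\mu$ consists only of the two quadratic terms. Hence $P_{\mu'}(y)=P_\mu(y)+o(1)$. By uniform continuity of $V_k$ on $I$,
\begin{equation}\label{eq:drop}
P_{\mu'}(y)-P_{\mu'}(y')=V_k(\mu')-V_{k'}(\mu')+o(1).
\end{equation}
The left side is nonnegative, since resets and sweeps do not increase $P_{\mu'}$. So for large $K$, either $V_{k'}<V_k$ throughout $I$, or $V_{k'}\equiv V_k$. The first alternative can occur at most $B-1$ times from then on.

After its last occurrence, the left side of (\ref{eq:drop}) is $o(1)$. This eventually excludes resets, because a reset decreases $P_{\mu'}$ by at least $3\mu'/2$. By Lemma \ref{lem:sweep}(b), every sweep of the visit then has step length $o(1)$ and $\|\xi\|=o(1)$. By (\ref{eq:eb}), each output lies within $o(1)$ of one of the points $\pi_l(\mu')$. The starting point $y$ lies within $o(1)$ of $\pi_k(\mu')$. The points $\pi_l(\mu')$ are uniformly separated, so no step can pass from the neighborhood of one to the neighborhood of another. Therefore $k'=k$.

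Let $k$ be the final label. The node $\mu_0=\bar\mu/e$ is visited in every stage. Letting $K\to\infty$ in (\ref{eq:inv}) at this node gives $V_k(\mu_0)\le F(x^0)+2\mu_0$. By the constant sign property, $\pi=\pi_k$ is admissible on all of $(0,\mu_*)$. \qed

\subsection{Proof of Lemma \ref{lem:an}}\label{app:an}

Let $G$ be the function of Lemma \ref{lem:paths}(c) for $\pi$. For a multiple $N$ of $N_*$, put $g(w)=G(\bar\mu^{1/N_*}w^{N/N_*})$. Since $\bar\mu<\mu_*$, this function is holomorphic near the closed unit disc. It is bounded there by
\[
M=\max\{\|G(w)\|:|w|\le\bar\mu^{1/N_*}\},
\]
which does not depend on $N$. Also $g(s_j)=\mu_j\pi(\mu_j)$ and $g(s)=\nu\pi(\nu)$. Lemmas \ref{lem:weights} and \ref{lem:lock} give
\[
\nu\|\hat x-\pi(\nu)\|\le Me^{-K/N}+e^{4K}\gamma e^{-5K}\le(M+\gamma)e^{-K/N}=(M+\gamma)(e^2/\bar\mu)^3\nu^3.
\]
Dividing by $\nu$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:sa}}\label{app:sa}

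Fix a scalar coordinate $u(\mu)$ of $\pi$. Let $Q_*$ be its polynomial from Lemma \ref{lem:paths}(d), scaled to have a unit coefficient vector. Let its bidegree be $(D',D)$.

\textbf{Step 1: choice of $m$.} On $(0,\mu_0]$, the leading coefficient and the discriminant of $Q_*(\mu,\cdot)$ are polynomials in $\mu$ without zeros. Their moduli are therefore bounded below by a constant times a power of $\mu$. Cauchy's root bound then bounds the complex roots $w_1,\dots,w_D$ from above, and the product formula for the discriminant bounds their differences from below. Since $\mu\le1/e$, constants can be absorbed into exponents. So there is $\alpha\ge1$ such that, for all $\mu\in(0,\mu_0]$,
\begin{equation}\label{eq:roots}
|\text{leading coefficient}|\ge\mu^\alpha,\qquad|w_p|\le\mu^{-\alpha},\qquad|w_p-w_{p'}|\ge\mu^\alpha\quad(p\ne p').
\end{equation}
We require $m>\max\{D',(2D+1)\alpha+2\}$ for each of the $d$ coordinates. This also gives $m>D$. With $m$ fixed, $\tau\to0$ as $K\to\infty$.

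\textbf{Step 2: recovery of the polynomial.} Let $R\ne0$ have bidegree at most $(m,m)$, and suppose that it vanishes at $(\mu_j,u(\mu_j))$ for all $j\in J_m$. Then $R$ involves $u$, since a nonzero polynomial in $\mu$ alone of degree at most $m$ has too few zeros. The resultant of $R$ and $Q_*$ with respect to $u$ has degree at most $2m^2$ in $\mu$, and it vanishes at $2m^2+1$ nodes. It is therefore zero, and irreducibility implies that $Q_*$ divides $R$.

Consequently, the exact evaluation map $R\mapsto(R(\mu_j,u(\mu_j)))_{j\in J_m}$ is injective on polynomials of bidegree at most $(D_1,D_2)$, unless $D_1\ge D'$ and $D_2\ge D$. For $(D_1,D_2)=(D',D)$, its kernel is $\R Q_*$. These finitely many linear maps do not depend on $K$.

For $j\in J_m$ we have $\tau_j\le\tau$, so Lemma \ref{lem:lock} gives $|u_j-u(\mu_j)|\le\gamma\tau$. The computed evaluation maps thus differ from the exact ones by $\OO(\tau)$. In the injective cases, the least squares minimum stays bounded away from zero. For $(D',D)$ it is $\OO(\tau^2)$. Hence the predictor selects $(D',D)$ for large $K$. Its minimizer $Q$ has exact evaluations of size $\OO(\tau)$, so its component orthogonal to $Q_*$ is $\OO(\tau)$. After a change of sign,
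\[
Q=Q_*+\OO(\tau)\quad\text{coefficientwise}.
\]

\textbf{Step 3: recovery of the root.} Fix $\mu\in(0,\mu_0]$, and draw a disc of radius $\mu^{\alpha+2}<\mu^\alpha/4$ around each $w_p$. The discs are disjoint. On their boundaries, (\ref{eq:roots}) gives
\[
|Q_*(\mu,w)|\ge2^{1-D}\mu^{(D+1)\alpha+2},\qquad|Q(\mu,w)-Q_*(\mu,w)|\le C\tau\mu^{-D\alpha}.
\]
Rouch\'e's theorem applies when $2^{D-1}C\tau<\mu^{(2D+1)\alpha+2}$. For large $K$ this holds at $\mu=\mu_0$. By the choice of $m$, it also holds at $\mu=\nu=\bar\mu\tau^{1/m}$.

At these two parameters, each disc contains exactly one root of $Q(\mu,\cdot)$, and there are no other roots. A disc with a real center contains a real root, by conjugation symmetry. A disc with a nonreal center misses the real axis, because the conjugate of its center is another root of $Q_*(\mu,\cdot)$. So the real roots of $Q(\mu,\cdot)$ and $Q_*(\mu,\cdot)$ correspond in increasing order.

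On $(0,\mu_*)$, the polynomial $Q_*(\mu,\cdot)$ has constant degree and simple roots. Its real roots are thus continuous and constant in number. The continuous function $u(\mu)$ is therefore always the $r$-th real root, for one fixed $r$. Since $u_0=u(\mu_0)+\OO(\tau)$, the predictor finds this $r$ for large $K$. Its output lies within $\nu^{\alpha+2}\le\nu^2$ of $u(\nu)$. Combining the $d$ coordinates proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

With probability one, the anchor avoids the exceptional set of Lemma \ref{lem:paths}. Let $\bar\mu<\mu_*$. The path $\pi$ is admissible, so Lemma \ref{lem:cert}(b) applies to each accurate prediction, with $\bar x=\pi(\nu)$ and $\delta=\OO(\nu^2)$. It gives $\E=\OO(\sqrt\nu)$.

For large $K$, the index $N=N_*$ is tried in S2. Under $\SA$, the fixed degree $m$ of Lemma \ref{lem:sa} is tried in S3. The reported score therefore satisfies
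\[
\E\le C\exp\Big(-\frac K{6N_*}\Big)\ \text{ under }\AN,\qquad\E\le C\exp\Big(-\frac{K^2}{8m^5}\Big)\ \text{ under }\SA.
\]
It is at most $\epsilon$ from a stage with $K=\OO(\log(1/\epsilon))$ onward in the first case, and from a stage with $K^2=\OO(\log(1/\epsilon))$ onward in the second. Lemma \ref{lem:cost} gives the stated numbers of sweeps. Lemma \ref{lem:cert}(a) and (\ref{eq:score}) give the two properties of the pair.

In parameter-free BPX, fix $i$ with $2^{-i}<\mu_*$. Copy $i$ receives one of every $2^i$ sweeps, so the bounds hold with $C$ multiplied by $2^i$. \qed

\subsection{Proof of Theorem \ref{thm:kkt}}\label{app:kkt}

\textbf{Part (a).} Admissibility and (\ref{eq:low}) give $F(\pi(\mu))\le F(x^0)+2\mu$ and $\|A\pi(\mu)-b\|\le2\sqrt{\Delta\mu}$. So $\pi(\mu)$ is bounded as $\mu\to0$. Put $z(\mu)=(A\pi(\mu)-b)/\mu$. By (\ref{eq:stable}),
\begin{equation}\label{eq:incl}
-\nabla f(\pi(\mu))-A^{\mathsf T}z(\mu)-\mu(\pi(\mu)-a)\in\partial h(\pi(\mu)),
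\end{equation}
where $\partial h=\partial h_1\times\dots\times\partial h_n$. Subgradients of $h_n$ are bounded on bounded sets. The last block of (\ref{eq:incl}) therefore shows that $A_n^{\mathsf T}z(\mu)$ is bounded. Since $A_n$ is surjective, $z(\mu)$ is bounded.

By Lemma \ref{lem:paths}(c), both $\pi$ and $z$ are meromorphic functions of $\mu^{1/N_*}$ whose only possible pole is at zero. Boundedness removes that pole. Thus
\[
(\pi(\mu),z(\mu))=(x^*,z^*)+\OO(\mu^{1/N_*})\quad\text{on }(0,\bar\mu].
\]
The limit is feasible, and $F(x^*)\le F(x^0)$ by lower semicontinuity. Closedness of the graphs in (\ref{eq:incl}) makes it a KKT pair.

For an accurate prediction, Lemma \ref{lem:cert}(b) gives $\|y-\pi(\nu)\|=\OO(\nu^2)$, and hence $\|z-z(\nu)\|=\OO(\nu)$. This proves (a).

\textbf{Part (b).} The chosen factorial is eventually a multiple of $N_*$, and the constant in Lemma \ref{lem:an} does not depend on $N$. By (a), the error is $\OO(\exp(-K/(3N_*\log_2K)))$.

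\textbf{Part (c).} Put $R(y,z,\zeta)=\|Ay-b\|+\|\zeta+\nabla f(y)+A^{\mathsf T}z\|$, and consider the definable set
\[
\{(y,z,\zeta):\zeta\in\partial h(y),\ F(y)\le F(x^0)+1,\ R(y,z,\zeta)\le1\}.
\]
It is closed. It is also bounded: $y$ is bounded by hypothesis, $z$ is bounded by the last-block argument above, and then so is $\zeta$. By (a), $R$ has a zero on this set. Every reported pair with $\E\le1$ gives a point of the set with $R\le\E$. By (F5), its distance to the KKT pairs is at most $C\E^\theta$. The bounds on $\E$ in Appendix \ref{app:main} finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:cvx}}\label{app:cvx}

The function $P_\mu$ is $\mu$-strongly convex. Let $\pi(\mu)$ be its minimizer, which is definable in $\mu$, and let $V(\mu)$ be its minimum. Minimality and the quadratic upper bound on $S_\mu$ imply (\ref{eq:stable}).

Let $\tilde x\in\dom h$ be feasible, and redefine $\Delta=F(\tilde x)+\frac12\|\tilde x-a\|^2-\underline F$. Then $V(\mu)\le\underline F+\Delta$. So (\ref{eq:low}) again gives
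\[
\|A\pi(\mu)-b\|\le2\sqrt{\Delta\mu},\qquad\mu\|\pi(\mu)-a\|\le\sqrt{2\Delta\mu}.
\]
These are the only consequences of admissibility used for Lemma \ref{lem:paths}(c) and for the first two terms of the score in Lemma \ref{lem:cert}(b). Choose $\mu_*\le1/(2\beta_0)$ so that Lemma \ref{lem:paths}(c,d) hold for $\pi$.

Every sweep has $\xi\in\partial P_\mu(y)$. Strong convexity gives
\[
\|y-\pi(\mu)\|\le\|\xi\|/\mu,\qquad0\le P_\mu(y)-V(\mu)\le\|\xi\|^2/(2\mu).
\]
This proves (\ref{eq:eb}) with $B=1$, and it gives the estimate of Lemma \ref{lem:lock} directly. It also shows that the stored points and their values are bounded. Hence the starting values at all nodes are bounded above, and the proof of Lemma \ref{lem:cost} applies. The proofs of Lemmas \ref{lem:an} and \ref{lem:sa} and of Theorem \ref{thm:main} now carry over.

Suppose that $(\bar x,\bar z)$ is a KKT pair. Write $x=\pi(\mu)$ and $z=z(\mu)$. Monotonicity of $\partial F$, inclusion (\ref{eq:incl}), and the identity $A(x-\bar x)=\mu z$ give
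\[
\la x-a,x-\bar x\ra+\la z,z-\bar z\ra\le0.
\]
Therefore $\|(x-a,z)\|\le\|(\bar x-a,\bar z)\|$. So the path and its multipliers are bounded, and the convergence estimates follow as in Appendix \ref{app:kkt}. The limit is a KKT pair because $\partial F$ has a closed graph. The last inequality holds for every KKT pair, so the limit is the one nearest to $(a,0)$. \qed

\end{document}
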